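\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{On Sample Reuse in the Stochastic Proximal Gradient Method\\ for Regularized Expected Reward Optimization}
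\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to find an $\epsilon$-stationary point of a regularized expected reward with $n$ parameters, when the sampling distribution depends on those parameters. Liang and Yang proved the bound $O(\epsilon^{-3})$, and recent work on trajectory reuse gives $\tO(n\epsilon^{-2})$ for Markov decision processes. Under the assumptions of Liang and Yang, we give a polynomial-time proximal gradient method that needs $\tO(n^{1/3}\epsilon^{-2})$ samples. With a warm start that takes exponential time, it needs only $\tO(\epsilon^{-2}+n^{1/2}\epsilon^{-3/2})$ samples. This is optimal up to logarithms for $n\le\epsilon^{-1}$. Both bounds are polynomially smaller than $\epsilon^{-3}$ whenever $n\le\epsilon^{-3+c}$ with $c>0$. We also prove that some dependence on $n$ is unavoidable. In high dimension, every algorithm needs $\Omega(\epsilon^{-3}/\log^7(1/\epsilon))$ samples, even with unlimited computation and reuse.
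\end{abstract}

\section{Introduction}

In reinforcement learning (RL), collecting a trajectory usually costs much more than computing with one that is already stored. We ask how far this can be exploited in the regularized expected reward problem
\begin{equation}\label{eq-problem}
\max_{\theta\in\R^n}\ \cF(\theta):=\cJ(\theta)-\cG(\theta),\qquad \cJ(\theta):=\E_{x\sim\pi_\theta}[\cR_\theta(x)],
\end{equation}
where $\pi_\theta$ is a policy, $\cR_\theta$ is a reward, and $\cG$ is closed, proper and convex. The model contains regularized Markov decision processes (MDPs). It also contains the \emph{oblivious} setting of supervised learning, in which $\pi_\theta$ does not depend on $\theta$.

The main theorem of Liang and Yang \cite{LY} states that a variance-reduced proximal gradient method finds an $\epsilon$-stationary point of \eqref{eq-problem} with $O(\epsilon^{-3})$ samples. Known lower bounds of this order \cite{Arjevani,Chen,Paczolay} count oracle calls, so they do not prevent a method from saving samples by using each one many times. The obstacle to reuse is bias, because later iterates depend on the stored samples. Controlling this bias by a covering argument costs a factor of $n$ \cite{Montenegro}. We instead estimate the bias and remove it. Our contributions are the following.

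\begin{itemize}
\item We prove the sample complexities below (Theorem \ref{thm-main}). The first row uses exactly the assumptions and the stationarity measure of \cite{LY}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & polynomial time & with an exponential-time warm start\\\hline
importance weights of bounded variance & $\tO(n^{1/3}\epsilon^{-2})$ & $\tO(\epsilon^{-2}+n^{1/2}\epsilon^{-3/2})$\\
bounded importance weights & $\tO(\epsilon^{-2}+n^{1/2}\epsilon^{-3/2})$ & $\tO(\epsilon^{-2}+n^{3/5}\epsilon^{-6/5})$
\end{tabular}
\end{center}
\item We extend a recent debiasing approach from adaptive data analysis \cite{Gribelyuk} to the non-oblivious setting (Lemma \ref{lem-reuse}). Our version allows vector-valued queries and adaptively chosen sampling distributions, and its error depends on second moments.
\item We prove that $\widetilde\Omega(\epsilon^{-3})$ samples are necessary in high dimension (Theorem \ref{thm-lower}). To our knowledge, this is the first lower bound of this order that holds when the learner sees each sampled objective in its entirety.
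\end{itemize}

Section \ref{sec-related} discusses earlier work and Section \ref{sec-prelim} fixes the setting. Section \ref{sec-prox} analyzes the outer iteration for an arbitrary gradient estimator. Section \ref{sec-reuse} builds the estimator and states the main theorem. Section \ref{sec-lower} gives the lower bounds, and Section \ref{sec-concl} lists limitations. All proofs are in the appendix.

\section{Related Work}\label{sec-related}

\textbf{Variance reduction}. Recursive gradient estimators \cite{Fang,Cutkosky,Li} attain $O(\epsilon^{-3})$ in the oblivious setting, and \cite{LY} carries this rate over to \eqref{eq-problem}. For MDPs the same rate is known without any condition on the importance weights \cite{Shen,Paczolay}. We use short steps as in \cite{Fang} and the momentum recursion of \cite{Cutkosky}.

\textbf{Trajectory reuse}. The closest result in RL is due to Montenegro et al.\ \cite[Theorem 6.1]{Montenegro}. For unregularized MDPs whose importance weights have bounded variance, they obtain $\tO(n\epsilon^{-2})$ samples in our notation. They avoid the balance heuristic of \cite{Veach} because it is biased when the policies are chosen adaptively. Our estimator uses that heuristic, and Lemma \ref{lem-reuse} controls this bias as well.

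\textbf{Adaptive data analysis and privacy}. Noisy answers limit overfitting to a reused sample \cite{Dwork,Bassily}. Gribelyuk et al.\ \cite{Gribelyuk} recently answered $k$ adaptive $[0,1]$-valued queries to accuracy $\alpha$ with $\tO(\sqrt k/\alpha+\alpha^{-2})$ i.i.d.\ samples. Two ideas behind Lemma \ref{lem-reuse} appear in their work: privacy implies the existence of sample weights that remove the bias, and a hierarchy of sample blocks can supply the corrections. When the importance weights are bounded, our rates may also be derivable from their theorem. The assumptions of \cite{LY} allow unbounded weights, and our treatment of these relies on adaptively drawn samples.

In the oblivious setting, Zhou et al.\ \cite{Zhou} used privacy to obtain a rate corresponding to $\tO(n^{1/2}\epsilon^{-2})$ samples. The term $n^{1/2}\epsilon^{-3/2}$ occurs in \cite{Arora} for private stationary points of the \emph{empirical} objective, while the population bound there contains $\epsilon^{-3}$. Warm-starting a stationary point finder by global optimization is an idea of Lowy, Ullman and Wright \cite{Lowy}.

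\textbf{Lower bounds}. Foster et al.\ \cite{Foster} separated sample complexity from oracle complexity for stationary points, and showed that the former is $\widetilde\Theta(\epsilon^{-2})$ for convex problems. The nonconvex bound of \cite{Chen} permits reuse but charges for every evaluation. Our construction uses the fingerprinting method \cite{Bun,Steinke}, and in particular the phenomenon that an $\epsilon$-accurate output reveals about $\epsilon^{-2}$ samples \cite{Attias}.

\section{Preliminary}\label{sec-prelim}

The policies have positive densities with respect to a common measure $\dd x$. We are given $\theta^0\in\operatorname{dom}\cG$ and a number $\Delta\ge\sup\cF-\cF(\theta^0)$. The next three assumptions are those of the main theorem of \cite{LY}. Each holds for all $x$, $\theta$ and $\theta'$.

\begin{assumption}\label{as-reward}
$\cR_\theta(x)$ is twice continuously differentiable in $\theta$, with $|\cR_\theta(x)|\le U$, $\norm{\nabla\cR_\theta(x)}\le\widetilde C_g$ and $\norm{\nabla^2\cR_\theta(x)}\le\widetilde C_h$.
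\end{assumption}

\begin{assumption}\label{as-policy}
$\log\pi_\theta(x)$ is twice differentiable in $\theta$, with $\norm{\nabla\log\pi_\theta(x)}\le C_g$ and $\norm{\nabla^2\log\pi_\theta(x)}\le C_h$.
\end{assumption}

\begin{assumption}\label{as-weight}
$\E_{x\sim\pi_{\theta'}}[(\pi_\theta(x)/\pi_{\theta'}(x)-1)^2]\le C_w^2$.
\end{assumption}

We say that the weights are \emph{bounded} if, in addition, $\pi_\theta\le\overline W\pi_{\theta'}$ for all $\theta,\theta'\in\operatorname{dom}\cG$. This holds in the oblivious setting. By Assumption \ref{as-policy}, it also holds when $\operatorname{dom}\cG$ has bounded diameter.

\begin{definition}
Let $\Res(\theta):=\mathrm{dist}(0,-\nabla\cJ(\theta)+\partial\cG(\theta))$. A random point $\hat\theta$ is $\epsilon$-stationary if $\E[\Res(\hat\theta)^2]\le\epsilon^2$.
\end{definition}

An algorithm may draw from any $\pi_\theta$, and its sample complexity is the number of draws. At a stored sample it may evaluate rewards, importance weights and
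\[
g(x,\theta):=\cR_\theta(x)\nabla\log\pi_\theta(x)+\nabla\cR_\theta(x),\qquad\text{for which}\quad\E_{x\sim\pi_\theta}[g(x,\theta)]=\nabla\cJ(\theta).
\]
In statements about running time, these evaluations and the proximal mapping of $\cG$ have unit cost. We take $\epsilon\in(0,1/2)$. The notation $O(\cdot)$ hides $\Delta$ and the constants in the assumptions, and $\tO(\cdot)$ also hides powers of $\log(n/\epsilon)$. Put
\[
\Gamma:=UC_g+\widetilde C_g,\qquad L:=U(C_g^2+C_h)+\widetilde C_h+2C_g\widetilde C_g.
\]
The following is a pointwise form of the smoothness lemma of \cite{LY}.

\begin{lemma}\label{lem-smooth}
Under Assumptions \ref{as-reward} and \ref{as-policy}, $\norm{g(x,\theta)}\le\Gamma$ and $\nabla\cJ$ is $L$-Lipschitz. If $\norm{\theta-\theta'}\le1/C_g$, then
\[
\Big\lVert g(x,\theta)-\frac{\pi_{\theta'}(x)}{\pi_\theta(x)}g(x,\theta')\Big\rVert\le3L\norm{\theta-\theta'}\quad\text{for every }x.
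\]
\end{lemma}

\section{The stochastic proximal gradient method with truncated steps}\label{sec-prox}

Our estimator needs consecutive iterates to be within $O(\epsilon)$ of each other. Algorithm \ref{alg-prox} ensures this by shortening the proximal step.

\begin{algorithm}[htb!]
\caption{The proximal gradient method with truncated steps}\label{alg-prox}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta^0$, $T$ and $\epsilon$. Set $\eta:=1/(L+C_g)$.
\FOR{$t=0,\dots,T-1$}
\STATE Obtain an estimate $g^t$ of $\nabla\cJ(\theta^t)$.
\STATE Set $\tilde\theta^t:=\mathrm{Prox}_{\eta\cG}(\theta^t+\eta g^t)$ and $u^t:=(\tilde\theta^t-\theta^t)/\eta$.
\STATE Set $\theta^{t+1}:=\theta^t+\eta\min\{1,\epsilon/\norm{u^t}\}\,u^t$.
\ENDFOR
\STATE \textbf{Output:} $\hat\theta:=\tilde\theta^t$, with $t$ uniform among the $\lceil T/2\rceil$ indices having the smallest $\norm{u^t}$.
\end{algorithmic}
\end{algorithm}

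\begin{theorem}\label{thm-prox}
Under Assumptions \ref{as-reward} and \ref{as-policy}, and for arbitrary estimates $g^t$,
\[
\E[\Res(\hat\theta)^2]\le4\epsilon^2+256\,\E\Big[\Big(\frac{\cF(\theta^T)-\cF(\theta^0)}{\eta\epsilon T}\Big)_+^2\Big]+\frac{264}{T}\sum_{t=0}^{T-1}\E\norm{g^t-\nabla\cJ(\theta^t)}^2.
\]
\end{theorem}

The proof is in Appendix \ref{pf-prox}. The estimates may be biased, and they need only be accurate on average over $t$.

\section{Variance reduction via sample reuse}\label{sec-reuse}

We first isolate the statistical problem. There are $T$ rounds and $M$ \emph{slots}, and each slot opens in a prescribed round. In round $t$, an analyst chooses a distribution $\mu_i$ for each slot $i$ that opens, and an $\R^n$-valued function $q_t$. These choices may depend on earlier answers and on the analyst's own randomness. The analyst wants to know $\int q_t\,\dd\nu_t$, where $\nu_t$ is the sum of the $\mu_i$ over all open slots. We assume that, on every run,
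\begin{equation}\label{eq-VQ}
\int\norm{q_t}^2\dd\nu_t\le V\ \text{ for all }t,\qquad\sum_{t=1}^T\norm{q_t(x)}^2\le Q\ \text{ for all }x.
\end{equation}

Algorithm \ref{alg-reuse} keeps $K+1$ levels of samples. Higher levels answer with more noise, so they are less exposed to overfitting. Each level adjusts its sample weights to agree with the level above. We write $[\,\cdot\,]_0^2$ for projection onto $[0,2]$.

\begin{algorithm}[htb!]
\caption{Debiased sample reuse}\label{alg-reuse}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $M,V,\sigma$. Set $K:=\lceil\log_2(64M^3(1+\sigma^2/V))\rceil$, $j:=\lceil V/\sigma^2\rceil$ and $\sigma_\ell:=2^\ell\sqrt j\,\sigma$.
\FOR{$t=1,\dots,T$}
\STATE For each slot $i$ that opens and each $\ell=0,\dots,K$, draw $x_i^\ell\sim\mu_i$ independently and set $w_i^\ell:=1$.
\FOR{$j$ repetitions}
\STATE For $\ell\le K$, set $y^\ell:=\sum_{i\text{ open}}w_i^\ell q_t(x_i^\ell)+\sigma_\ell\xi^\ell$ with a fresh $\xi^\ell\sim\mathcal N(0,I_n)$.
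\STATE For $\ell<K$ and open $i$, set $w_i^\ell\leftarrow\big[w_i^\ell-\ip{q_t(x_i^\ell)}{y^\ell-y^{\ell+1}}/(2\sigma_\ell^2)\big]_0^2$.
\ENDFOR
\STATE Answer with the average $\bar y_t$ of the $j$ values of $y^0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem-reuse}
Suppose that \eqref{eq-VQ} holds and $\sigma^2\ge2000KQ$. Then $\bar y_t=\int q_t\,\dd\nu_t+e_t+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors and
\[
\frac1T\sum_{t=1}^T\E\norm{e_t}^2\le300KV.
\]
\end{lemma}

See Appendix \ref{pf-reuse} for the proof. Redrawing every sample in every round would give variance at most $V$. Apart from the added noise, reuse therefore costs only a logarithmic factor.

We now return to \eqref{eq-problem}. Write $\pi_t:=\pi_{\theta^t}$ and
\[
v_t(x):=g(x,\theta^t)-(1-\epsilon)\frac{\pi_{t-1}(x)}{\pi_t(x)}g(x,\theta^{t-1}).
\]
Then $\E_{\pi_t}[v_t]=\nabla\cJ(\theta^t)-(1-\epsilon)\nabla\cJ(\theta^{t-1})$. Since the steps have length at most $\eta\epsilon$, Lemma \ref{lem-smooth} gives $\norm{v_t(x)}\le B:=(\Gamma+3)\epsilon$.

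Algorithm \ref{alg-est} splits $\E_{\pi_t}[v_t]$ at a threshold $W$ on the weight $\pi_t/\pi_0$. Large weights are rare, and a small fresh batch handles them. The rest is estimated from a pool that receives a few on-policy samples in each iteration. These additions dilute the influence of the stored samples in regions that the iterates visit often. As a result, $Q$ is proportional to $W$ rather than $W^2$.

\begin{algorithm}[htb!]
\caption{The gradient estimator for Algorithm \ref{alg-prox}}\label{alg-est}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a threshold $W>0$, a batch size $b$ and a pool size $N=mT$ with $m$ an integer.
\STATE Let $g^0$ be the average of $g(x,\theta^0)$ over $N$ fresh samples from $\pi_0$.
\STATE Start Algorithm \ref{alg-reuse} with $M:=2N$, $V:=B^2(1+C_w^2)/N$ and $\sigma^2:=\epsilon^3/n$.
\FOR{$t=1,\dots,T$}
\STATE Open $m$ slots with distribution $\pi_t$. If $t=1$, also open $N$ slots with distribution $\pi_0$.
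\STATE Obtain the answer $\bar y_t$ to $q_t:=\mathbf 1\{\pi_t\le W\pi_0\}\,(\pi_t/\nu_t)\,v_t$, where $\nu_t=N\pi_0+m\sum_{s=1}^t\pi_s$.
\STATE Let $h^t$ be the average of $\mathbf 1\{\pi_t>W\pi_0\}\,v_t$ over $b$ fresh samples from $\pi_t$.
\STATE Set $g^t:=(1-\epsilon)g^{t-1}+\bar y_t+h^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem-est}
Let Assumptions \ref{as-reward}--\ref{as-weight} hold and let $T=O(\epsilon^{-2})$. There are choices of $W$, $b$ and $N$ for which Algorithm \ref{alg-est} satisfies $\frac1T\sum_{t<T}\E\norm{g^t-\nabla\cJ(\theta^t)}^2=O(\epsilon^2)$ and draws
\[
\tO\big(\epsilon^{-2}+n^{1/3}(T/\epsilon)^{2/3}\big)
\]
samples. If the weights are bounded, $\tO(\epsilon^{-2}+(nT/\epsilon)^{1/2})$ samples suffice.
\end{lemma}

A better initial point allows a smaller $T$. The next lemma finds one by a penalized search, in the manner of Ekeland's variational principle. The two lemmas are proved in Appendices \ref{pf-est} and \ref{pf-warm}.

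\begin{lemma}[Warm start]\label{lem-warm}
Let Assumptions \ref{as-reward}--\ref{as-weight} hold and let $\alpha\in[\epsilon^2,1]$. From $\tO(n/\alpha^2)$ samples one can find $\bar\theta\in\operatorname{dom}\cG$ such that
\[
\cF(\theta)\le\cF(\bar\theta)+Z+\epsilon\norm{\theta-\bar\theta}\quad\text{for all }\theta\in\R^n,
\]
where $Z\ge0$ is a random variable with $\E[Z^2]=O(\alpha^2)$.
\end{lemma}

We can now state the main result, which is proved in Appendix \ref{pf-main}.

\begin{theorem}\label{thm-main}
Let Assumptions \ref{as-reward}--\ref{as-weight} hold and let $n\le\epsilon^{-3}$. With suitable parameters, Algorithm \ref{alg-prox} with the estimator of Algorithm \ref{alg-est} outputs an $\epsilon$-stationary point of \eqref{eq-problem}
\begin{enumerate}
\item[(i)] in time polynomial in $n$ and $1/\epsilon$, using $\tO(n^{1/3}\epsilon^{-2})$ samples;
\item[(ii)] using $\tO(\epsilon^{-2}+n^{1/2}\epsilon^{-3/2})$ samples in total, if it starts from the point of Lemma \ref{lem-warm}.
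\end{enumerate}
If the weights are bounded, these counts improve to $\tO(\epsilon^{-2}+n^{1/2}\epsilon^{-3/2})$ and $\tO(\epsilon^{-2}+n^{3/5}\epsilon^{-6/5})$, respectively.
\end{theorem}

\begin{remark}[Comparison]
At $n=\epsilon^{-1}$, the bounds of \cite{LY} and \cite{Montenegro} are both of order $\epsilon^{-3}$. Part (i) gives $\tO(\epsilon^{-7/3})$ and part (ii) gives $\tO(\epsilon^{-2})$. Up to logarithms, all four bounds reach $\epsilon^{-3}$ only at $n=\epsilon^{-3}$. For larger $n$ one should use the method of \cite{LY}.
\end{remark}

\section{Lower bounds}\label{sec-lower}

It is natural to ask whether a better method could beat $\epsilon^{-3}$ in every dimension. Up to logarithms, the answer is no, even in the oblivious setting. There Assumptions \ref{as-policy} and \ref{as-weight} hold trivially and all weights equal one. In the next theorem, a \emph{learner} knows $\cR$ and $\cG$, receives i.i.d.\ samples from an unknown distribution $\pi$, and outputs any randomized function of them.

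\begin{theorem}\label{thm-lower}
Let $\epsilon$ be sufficiently small. In each case below, there are a reward satisfying Assumption \ref{as-reward} with absolute constants and a compact convex set with indicator $\cG$ such that any learner whose output is $\epsilon$-stationary for every $\pi$ needs
\begin{enumerate}
\item[(i)] $\Omega(\epsilon^{-2})$ samples, for any given $n\ge1$;
\item[(ii)] $\Omega(\epsilon^{-3}/\log^7(1/\epsilon))$ samples, for some $n\le\exp(\epsilon^{-O(1)})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf-lower}. For (ii) we build a tree of depth about $1/\epsilon$ with a hidden vector at each node. To descend one level, the learner must name a direction correlated with that vector. Such a direction identifies about $\epsilon^{-2}$ of the learner's samples, and these samples carry no information further down. We then design a smooth reward whose approximate stationary points all describe complete descents.

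\section{Conclusions}\label{sec-concl}

Reusing samples lowers the $O(\epsilon^{-3})$ sample complexity of \cite{LY} by a polynomial factor for all $n\le\epsilon^{-3+c}$, with no further assumption. Up to logarithms, the sample complexity of \eqref{eq-problem} is $\epsilon^{-2}$ for $n\le\epsilon^{-1}$ and $\epsilon^{-3}$ for very large $n$.

Several limitations remain. The optimal rate between these two regimes is open, and our hard instance has exponential dimension and uses a constraint set. The warm start takes time exponential in $n$. The method saves samples but needs more memory and more gradient evaluations than that of \cite{LY}. Finally, the upper bounds still rely on Assumption \ref{as-weight}, and we have not tested the method numerically.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem-smooth}}
The bound on $g$ is immediate. Write $s:=\nabla\log\pi_\theta(x)$. The Jacobian of $\theta\mapsto\pi_\theta(x)g(x,\theta)$ is
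\[
\pi_\theta\big(\cR_\theta(ss^\top+\nabla^2\log\pi_\theta)+s\nabla\cR_\theta^\top+\nabla\cR_\theta s^\top+\nabla^2\cR_\theta\big),
\]
whose norm is at most $L\pi_\theta(x)$. Integrating over $x$ shows that $\nabla\cJ$ is $L$-Lipschitz. If $\norm{\theta-\theta'}\le1/C_g$, the density at $x$ is at most $3\pi_\theta(x)$ along the segment from $\theta$ to $\theta'$. Integrating the Jacobian along this segment and dividing by $\pi_\theta(x)$ gives the last claim. \qed

\subsection{Proof of Theorem \ref{thm-prox}}\label{pf-prox}
Put $D_t:=g^t-\nabla\cJ(\theta^t)$ and $s_t:=\min\{1,\epsilon/\norm{u^t}\}$. The proximal step gives $g^t-u^t\in\partial\cG(\tilde\theta^t)$. By convexity and smoothness,
\begin{align*}
\cG(\theta^{t+1})-\cG(\theta^t)&\le s_t\big(\cG(\tilde\theta^t)-\cG(\theta^t)\big)\le s_t\eta\ip{g^t-u^t}{u^t},\\
\cJ(\theta^{t+1})-\cJ(\theta^t)&\ge s_t\eta\ip{\nabla\cJ(\theta^t)}{u^t}-\tfrac12s_t\eta\norm{u^t}^2,
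\end{align*}
where we used $L\eta s_t\le1$. Since $s_t\norm{u^t}\le\epsilon$ and $s_t\norm{u^t}^2\ge\epsilon\norm{u^t}-\epsilon^2/4$, subtracting yields
\[
\cF(\theta^{t+1})-\cF(\theta^t)\ge\eta\epsilon\big(\tfrac12\norm{u^t}-\tfrac\epsilon8-\norm{D_t}\big).
\]
Let $\bar u$ and $\bar D$ be the averages of $\norm{u^t}$ and $\norm{D_t}$, and let $A:=(\cF(\theta^T)-\cF(\theta^0))_+/(\eta\epsilon T)$. Summing over $t$ gives $\bar u\le2A+\epsilon/4+2\bar D$. Every index eligible for output has $\norm{u^t}\le2\bar u$, and hence
\[
\Res(\tilde\theta^t)\le\norm{g^t-u^t-\nabla\cJ(\tilde\theta^t)}\le\norm{D_t}+2\norm{u^t}\le\norm{D_t}+8A+\epsilon+8\bar D.
\]
Square this, using $(\sum_{i=1}^4a_i)^2\le4\sum_ia_i^2$. The average of $\norm{D_t}^2$ over eligible indices is at most $\frac2T\sum_t\norm{D_t}^2$, and $\bar D^2\le\frac1T\sum_t\norm{D_t}^2$. Taking expectations finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem-reuse}}\label{pf-reuse}
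Regard each repetition as a separate round. This replaces $(T,Q,\sigma^2)$ by $(jT,jQ,j\sigma^2)$. By Jensen's inequality, it suffices to treat the case $j=1$ and $\sigma_\ell=2^\ell\sigma$, for an integer $K\ge1$ satisfying
\begin{equation}\label{eq-par}
V\le\sigma^2,\qquad2000KQ\le\sigma^2,\qquad64M^3\sigma^2\le2^KV.
\end{equation}
In particular $\norm{q_t}\le\sigma$. Sums over $i$ in round $t$ run over the open slots. Let $w_{t,i}^\ell$ be the weights used in round $t$, and put
\[
e_t^\ell:=\sum_iw_{t,i}^\ell q_t(x_i^\ell)-\int q_t\,\dd\nu_t,\qquad E_\ell:=\frac1T\sum_t\E\norm{e_t^\ell}^2.
\]
We must bound $E_0$. The \emph{transcript} consists of all the $y_t^\ell$ and the analyst's randomness. By the update rule, $w_{t,i}^\ell q_t(x_i^\ell)=c_{t,i}^\ell(x_i^\ell)$ for a function $c_{t,i}^\ell$ determined by the transcript preceding the answers of round $t$. Moreover, $\norm{c_{t,i}^\ell(x)}\le2\norm{q_t(x)}$.

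\medskip\noindent\textbf{Step 1: weights that remove the bias.}
Fix a level $\ell$ and drop it from $x_i$, $w_{t,i}$ and $c_{t,i}$. When slot $i$ opens, draw an additional sample $x_i'\sim\mu_i$ that is never used. With sums over the rounds in which $i$ is open, define
\[
d_{t,i}:=\frac{c_{t,i}(x_i')-c_{t,i}(x_i)}{\sigma_\ell},\qquad\rho_i:=\sum_t\norm{d_{t,i}}^2,\qquad\Lambda_i:=\exp\Big(\sum_t\ip{d_{t,i}}{\xi_t^\ell}-\frac{\rho_i}2\Big).
\]
The joint law of the transcript and the samples is a product of the analyst's kernels, the sampling distributions, and the Gaussian densities of the answers. Exchanging $x_i$ and $x_i'$ changes only the Gaussian factors of level $\ell$, and it multiplies their product by $\Lambda_i$. Given everything else, $x_i'$ has law $\mu_i$. Hence, for any integrable function $\phi$ determined by the transcript and the samples of the other slots,
\begin{equation}\label{eq-swap}
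\E[\Lambda_i\phi(x_i)]=\E[\phi(x_i')]=\E\int\phi\,\dd\mu_i.
\end{equation}

The vector $d_{t,i}$ is fixed before $\xi_t^\ell$ is drawn, and $\rho_i\le\rho:=16Q/\sigma_\ell^2\le4^{-\ell}/(125K)$. The standard bounds for Gaussian exponential martingales therefore give
\[
\E\Lambda_i=1,\qquad\E\log\Lambda_i=-\tfrac12\E\rho_i,\qquad\E\Lambda_i^2\le e^{\rho},\qquad\E\Lambda_i^4\le e^{6\rho},
\]
and $\Pr(|\log\Lambda_i|>\log2)\le2e^{-1/(8\rho)}$. Let $w_i^*$ be the projection of $\Lambda_i$ onto $[1/2,2]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-clip}
\norm{\Lambda_i-w_i^*}_{L^2}\le\norm{1+\Lambda_i}_{L^4}\big(2e^{-1/(8\rho)}\big)^{1/4}\le3e^{-1/(32\rho)}\le\delta:=4^{-K}.
\end{equation}
Since $2w_i^*\ge1$, equations \eqref{eq-swap} and \eqref{eq-clip} imply, for $\phi\ge0$,
\begin{equation}\label{eq-dom}
\E[\phi(x_i)]\le2\E\int\phi\,\dd\mu_i+2\delta\norm{\phi(x_i)}_{L^2}.
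\end{equation}
Taking $\phi=\norm{q_t}^2$ and using \eqref{eq-VQ} and \eqref{eq-par}, we get
\begin{equation}\label{eq-second}
\sum_i\E\big[\norm{q_t(x_i)}^2+\norm{q_t(x_i')}^2\big]\le3V+2\delta M\sigma^2\le4V.
\end{equation}
The function $\lambda-1-\log\lambda$ has second derivative at least $1/4$ on $[1/2,2]$ and is monotone on each side of $1$. Thus $(w_i^*-1)^2\le8(\Lambda_i-1-\log\Lambda_i)$, and so $\E(w_i^*-1)^2\le4\E\rho_i$. Also $\sigma_\ell^2\norm{d_{t,i}}^2\le8\norm{q_t(x_i)}^2+8\norm{q_t(x_i')}^2$. By \eqref{eq-second},
\begin{equation}\label{eq-comp}
\sigma_\ell^2\sum_i\E(w_i^*-1)^2\le128\,TV.
\end{equation}

\medskip\noindent\textbf{Step 2: adjacent levels.}
Let $\ell<K$. Put $f_t:=e_t^\ell-e_t^{\ell+1}$, $z_t:=y_t^\ell-y_t^{\ell+1}$ and $\phi_t(x):=\ip{q_t(x)}{z_t}$. The function $\phi_t$ is determined by the transcript. The vector $z_t-f_t$ is fresh Gaussian noise with covariance $5\sigma_\ell^2I_n$. Since $\norm{f_t}\le4M\sigma$, we have $\norm{\phi_t(x_i)}_{L^4}\le7M\sigma\sigma_\ell$.

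The weight update is projected online gradient descent. Expanding $(w_{t+1,i}-w_i^*)^2$ and telescoping gives, on every run,
\begin{equation}\label{eq-regret}
\sum_t\sum_i(w_{t,i}-w_i^*)\phi_t(x_i)\le\sigma_\ell^2\sum_i(w_i^*-1)^2+\frac1{4\sigma_\ell^2}\sum_t\sum_i\phi_t(x_i)^2.
\end{equation}
For the left side, \eqref{eq-swap}, \eqref{eq-clip} and \eqref{eq-par} give
\[
\E\sum_i(w_{t,i}-w_i^*)\phi_t(x_i)\ge\E\ip{e_t^\ell}{z_t}-7\delta M^2\sigma\sigma_\ell\ge\E\ip{e_t^\ell}{f_t}-V.
\]
For the right side, the matrix $\int q_tq_t^\top\dd\nu_t$ has trace at most $V$. Hence $\E\int\phi_t^2\,\dd\nu_t\le V(\E\norm{f_t}^2+5\sigma_\ell^2)$. By \eqref{eq-dom} and \eqref{eq-par},
\[
\frac1{4\sigma_\ell^2}\sum_i\E\phi_t(x_i)^2\le\frac{V}{2\sigma_\ell^2}\big(\E\norm{f_t}^2+5\sigma_\ell^2\big)+\frac{49}2\delta M^3\sigma^2\le\frac12\E\norm{f_t}^2+4V.
\]
Substitute these two bounds and \eqref{eq-comp} into \eqref{eq-regret}. The identity
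\[
\ip{e_t^\ell}{f_t}-\tfrac12\norm{f_t}^2=\tfrac12\norm{e_t^\ell}^2-\tfrac12\norm{e_t^{\ell+1}}^2
\]
then yields $E_\ell\le E_{\ell+1}+266V$.

\medskip\noindent\textbf{Step 3: the top level.}
At level $K$ all weights equal one. Thus $e_t^K=\sum_i\zeta_i$ with $\zeta_i:=q_t(x_i)-\int q_t\,\dd\mu_i$. By \eqref{eq-second}, $\sum_i\E\norm{\zeta_i}^2\le8V$. For $k\ne i$, \eqref{eq-swap} gives $\E[\Lambda_i\ip{\zeta_i}{\zeta_k}]=0$. Therefore
\[
|\E\ip{\zeta_i}{\zeta_k}|\le4\sigma^2\norm{\Lambda_i-1}_{L^2}\le4\sigma^2(e^\rho-1)^{1/2}\le4\sigma^22^{-K}.
\]
By \eqref{eq-par}, $E_K\le9V$. We conclude that $E_0\le9V+266KV\le300KV$. \qed

\subsection{Proof of Lemma \ref{lem-est}}\label{pf-est}
We apply Lemma \ref{lem-reuse}, counting the fresh samples as the analyst's own randomness. Since $\nu_t\ge N\pi_0$, Assumption \ref{as-weight} gives
\[
\int\norm{q_t}^2\nu_t\,\dd x\le B^2\int\frac{\pi_t^2}{N\pi_0}\,\dd x\le V.
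\]
Put $\nu_0:=N\pi_0$, so that $\nu_t-\nu_{t-1}=m\pi_t$. At every $x$,
\[
\sum_t\norm{q_t}^2\le B^2W\pi_0\sum_t\frac{\pi_t}{\nu_t^2}\le\frac{B^2W\pi_0}m\sum_t\Big(\frac1{\nu_{t-1}}-\frac1{\nu_t}\Big)\le\frac{B^2WT}{N^2}=:Q.
\]
Because $\sigma^2/V\le N$, we have $K=O(\log N)$. Let $N$ be the least multiple of $T$ such that
\[
N\ge K\epsilon^{-2}\qquad\text{and}\qquad N^2\ge2000K(\Gamma+3)^2nWT/\epsilon.
\]
The second inequality is exactly $\sigma^2\ge2000KQ$, so Lemma \ref{lem-reuse} applies.

Let $\tau$ be an upper bound on $\Pr_{x\sim\pi_\theta}(\pi_\theta(x)>W\pi_0(x))$ over $\theta\in\operatorname{dom}\cG$, and set $b:=1+\lceil\tau/\epsilon\rceil$. All iterates lie in $\operatorname{dom}\cG$. The error $D_t:=g^t-\nabla\cJ(\theta^t)$ satisfies
\[
D_t=(1-\epsilon)^tD_0+\sum_{s=1}^t(1-\epsilon)^{t-s}(e_s+\sigma\xi_s+\zeta_s),
\]
where $\zeta_s$ is $h^s$ minus its conditional mean. The $\zeta_s$ are martingale differences with $\E\norm{\zeta_s}^2\le B^2\tau/b$. We use Young's convolution inequality for the $e_s$, and orthogonality for the $\xi_s$ and for the $\zeta_s$. This gives
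\[
\frac1T\sum_{t<T}\E\norm{D_t}^2\le4\Big(\frac{\Gamma^2}N+\frac{300KV}{\epsilon^2}+\frac{n\sigma^2}\epsilon+\frac{B^2\tau}{b\epsilon}\Big)=O(\epsilon^2).
\]
The number of samples is
\[
N+2N(K+1)+Tb=\tO\big(\epsilon^{-2}+(nWT/\epsilon)^{1/2}+T\tau/\epsilon\big).
\]
By Markov's inequality and Assumption \ref{as-weight}, we may take $\tau=(1+C_w^2)/W$. The choice $W=(T/(n\epsilon))^{1/3}$ gives the first claim. If the weights are bounded, take $W=\overline W$ and $\tau=0$. \qed

\subsection{Proof of Lemma \ref{lem-warm}}\label{pf-warm}
Let $\mathcal B$ be the ball of radius $\Delta/\epsilon$ about $\theta^0$. It has an $\alpha$-net with at most $(1+2\Delta/(\epsilon\alpha))^n$ points. For $x\sim\pi_{\theta^0}$, the variable $\cR_\theta(x)\pi_\theta(x)/\pi_{\theta^0}(x)$ has mean $\cJ(\theta)$ and variance at most $U^2(1+C_w^2)$. By the median-of-means estimator and a union bound, $\tO(n/\alpha^2)$ samples estimate $\cJ$ to accuracy $\alpha$ at all net points, with probability at least $1-\alpha^2$.

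Clip these estimates to $[-U,U]$, and define $\hat\cJ$ on $\mathcal B$ by the estimate at a nearest net point. Since $\cJ$ is $\Gamma$-Lipschitz, $Z_0:=\sup_{\mathcal B}|\hat\cJ-\cJ|$ satisfies $\E[Z_0^2]\le((1+\Gamma)^2+4U^2)\alpha^2$.

Let $\bar\theta$ maximize $\hat\cJ(\theta)-\cG(\theta)-\epsilon\norm{\theta-\theta^0}$ over $\mathcal B$ to within $\alpha$. Outside $\mathcal B$, the function $\cF(\theta)-\epsilon\norm{\theta-\theta^0}$ is at most its value at $\theta^0$. Hence $\bar\theta$ maximizes this function over $\R^n$ to within $Z:=2Z_0+\alpha$. The triangle inequality gives the claim. \qed

\subsection{Proof of Theorem \ref{thm-main}}\label{pf-main}
It suffices to prove $\E[\Res(\hat\theta)^2]=O(\epsilon^2)$, since $\epsilon$ can then be divided by a constant.

For (i), take $T=\lceil\epsilon^{-2}\rceil$. Since $\cF(\theta^T)-\cF(\theta^0)\le\Delta$, Theorem \ref{thm-prox} and Lemma \ref{lem-est} give the required accuracy and both sample counts. The quantities $T,N,b,K,j$ are polynomial in $n$ and $1/\epsilon$. Each $q_t(x)$ is computed from $g$ and importance weights, so the running time is polynomial.

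For (ii), start from $\bar\theta$ and take $T=\lceil\alpha\epsilon^{-2}\rceil$. Then $\norm{\theta^T-\bar\theta}\le\eta\epsilon T$, and Lemma \ref{lem-warm} gives
\[
\frac{\cF(\theta^T)-\cF(\bar\theta)}{\eta\epsilon T}\le\frac{\epsilon Z}{\eta\alpha}+\epsilon.
\]
The right side has second moment $O(\epsilon^2)$. The accuracy follows from Theorem \ref{thm-prox} and Lemma \ref{lem-est}, applied conditionally on $\bar\theta$. The total number of samples is
\[
\tO\big(n\alpha^{-2}+\epsilon^{-2}+n^{1/3}\alpha^{2/3}\epsilon^{-2}\big),
\]
and we choose $\alpha=(n\epsilon^3)^{1/4}$. If the weights are bounded, the last term becomes $(n\alpha)^{1/2}\epsilon^{-3/2}$, and we choose $\alpha=(n\epsilon^3)^{1/5}$. Both choices lie in $[\epsilon^2,1]$. \qed

\subsection{Proof of Theorem \ref{thm-lower}}\label{pf-lower}
For (i), let $\cR_\theta(x)=x\sin\theta_1$, where $x\in\{\pm1\}$ has mean $\pm4\epsilon$, and let $\cG$ be the indicator of $[-1,1]^n$. Then $\Res(\theta)>2\epsilon$ unless $\theta_1$ equals the sign of the mean. An $\epsilon$-stationary output therefore identifies this sign with probability at least $3/4$. By Pinsker's inequality, this takes $\Omega(\epsilon^{-2})$ samples.

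We turn to (ii). The notation below is local to this proof.

\medskip\noindent\textbf{Step 1: parameters.}
Fix an absolute constant $A$ such that, for every $k$, the set
\[
\cK:=\{u\in\R^k:\ \norm u\le A\sqrt k,\ \norm u_1\ge k/A\}
\]
has standard Gaussian measure at least $1-e^{-10k}$. Such an $A$ exists by the $\chi^2$ tail bound and because the $\ell_1$ ball of radius $k/A$ has volume at most $(2e/A)^k$. Next fix a small constant $c$, then a large constant $C_1$, and then a large constant $C_2$. For $\kappa\to0$ put
\begin{gather*}
h:=\lceil8\log_2(1/\kappa)\rceil,\qquad k:=2^h,\qquad\beta:=C_1h\kappa,\qquad S:=C_2h\beta,\\
H:=\lfloor1/S\rfloor-1,\qquad N:=\lfloor cH/\beta^2\rfloor,\qquad\gamma:=k/(100A\beta N).
\end{gather*}
Then $N=\Theta(\kappa^{-3}h^{-4})$, $N\le k$, $\gamma=o(\beta k)$ and $\gamma^2/(H^2k)\ge1/\kappa$. We show that $N$ samples do not suffice when $\epsilon\le c\kappa/(4h)$. Choosing $\kappa=\Theta(\epsilon\log(1/\epsilon))$ then proves (ii).

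\medskip\noindent\textbf{Step 2: the distribution.}
A \emph{label} is a pair $(b,s)$ with $b\in\{0,\pm1\}^k$ and $s\in\gamma\mathbb Z\cap[\beta k/(4A),2A\beta k]$. There are at most $e^{2k}$ labels. A \emph{node} is a sequence $a=((b_1,s_1),\dots,(b_t,s_t))$ of labels of length $|a|=t\le H$. Its prefixes are $a_0,\dots,a_t$, and its set of children is $\ch(a)$. Nodes of length $H$ are \emph{leaves}.

Each node has a hidden vector $u(a)\in\cK$. To generate a sample $x=(x(a))_a$, draw $\tilde x(a)\sim\mathcal N(\beta u(a),I_k)$ independently over the nodes. Call the sample \emph{active} at $a$ if
\[
|\ip{b_j}{\tilde x(a_{j-1})}-s_j|\le3\gamma\quad\text{for all }j\le|a|.
\]
Set $x(a):=\tilde x(a)$ if the sample is active at $a$, and $x(a):=0$ otherwise. Let $\chi_a$ be the indicator of the same tests with the smaller threshold $\gamma_{|a|}$, where $\gamma_t:=\gamma(1+t/H)$. By induction along the path, neither activity nor $\chi_a$ changes if $\tilde x$ is replaced by $x$. Both are therefore known functions of $x$. Define
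\[
V(a):=(|a|+1)\E\chi_a,\qquad m(a):=\E\sign x(a),\qquad d(a):=\max_{j\le|a|}|\beta\ip{b_j}{u(a_{j-1})}-s_j|,
\]
with $d=0$ at the root and $\sign0=0$. Call $a$ \emph{sound} if $d(a)\le\gamma_{|a|}+\gamma/(2H)$.

The Gaussian fluctuations of the tests along a path are all at most $\gamma/(2H)$, except with probability $2H\exp(-\gamma^2/(8H^2k))=o(1/H)$. Also, $|\E\sign(t+\xi)-\sqrt{2/\pi}\,t|\le t^2$ for $\xi\sim\mathcal N(0,1)$. We obtain the following facts.
\begin{itemize}
\item[(F1)] If $a$ is not sound, then $V(a)<1/2$.
\item[(F2)] If $d(a)\le\gamma_{|a|}-\gamma/(2H)$, then $V(a)\ge|a|+1/2$.
\item[(F3)] Always $\norm{m(a)}\le A\beta\sqrt k$. If $a$ is sound, a sample is active at $a$ with probability $1-o(1)$, and $\ip b{m(a)}=\sqrt{2/\pi}\,\beta\ip b{u(a)}+o(\beta k)$ uniformly over $b\in\{0,\pm1\}^k$.
\end{itemize}

\medskip\noindent\textbf{Step 3: the reward and the constraint set.}
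Let $I$ range over the dyadic intervals of $[k]=\{1,\dots,k\}$. Put $\omega_I:=|I|/k$, so that $\sum_I\omega_I=h+1$. Each node has a block of variables $\theta_a=(y_a,(z_{a,I})_I)$. Here $y_a\in\R$, and $z_{a,I}$ is a vector indexed by the patterns $b\in\{0,\pm1\}^I$. The total dimension is $n=e^{O(kH)}$. Let $\cG$ be the indicator of
\[
\cC:=\Big\{\theta\in\prod_a\cC_a:\norm y\le1\Big\},\qquad\cC_a:=\{\theta_a\ge0:\ \norm{z_{a,I}}\le\sqrt{\omega_I}\,y_a\text{ for all }I\}.
\]
On $\cC$ we have $\norm{\theta_a}^2\le(h+2)y_a^2$.

For $y_a>0$, put $w_I:=z_{a,I}/(\sqrt{\omega_I}y_a)$, suppressing $a$. Let $P_I:=(1,1,1)$ if $|I|=1$. Otherwise let $P_I:=(w_{I'}+\mathbf e)\otimes(w_{I''}+\mathbf e)$, where $I',I''$ are the halves of $I$ and $\mathbf e$ is the unit vector of the zero pattern. On $\cC$ we have $\norm{P_I}\le4$. Define
\[
\Psi_a(x):=y_a^2\sum_I\omega_I\Big(\sum_bw_{I,b}^2\frac{\ip b{\sign x(a)_I}}{|I|}+\kappa\ip{w_I}{P_I}\Big),
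\]
with $\Psi_a:=0$ at $\theta_a=0$. Put $p_a(x):=1$ at the root. For the child $a'$ of $a$ with label $(b,s)$, put
\[
p_{a'}(x):=z_{a,[k],b}\,\mathbf 1\{-\gamma/2<\ip b{x(a)}-s\le\gamma/2\}.
\]
Finally, let
\[
f(\theta,x):=\sum_a\Big(\frac S2(|a|+1)\chi_a(x)y_a^2+\kappa p_a(x)y_a+\Psi_a(x)\Big),\qquad F(\theta):=\E f(\theta,x).
\]
The function $f$ does not involve the hidden vectors.

We now turn $f$ into an admissible reward on $\R^n$. Fix a smooth $\psi$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. With $v:=\sqrt{\omega_I}y_a$, the only terms of $f$ that are neither linear nor quadratic are
\[
\kappa v^{-1}\ip{z_{a,I}}{(\sqrt2z_{a,I'}+v\mathbf e)\otimes(\sqrt2z_{a,I''}+v\mathbf e)}.
\]
Multiply each by $\psi((\norm{z_{a,I}}^2+\norm{z_{a,I'}}^2+\norm{z_{a,I''}}^2)/v^2)$, and set it to zero for $v\le0$. This changes nothing on $\cC$. As a function of $(v,z_{a,I},z_{a,I'},z_{a,I''})$, the result is homogeneous of degree two and smooth away from the origin, with Hessian of norm $O(\kappa)$. The sum of these terms therefore has an $O(\kappa h)$-Lipschitz gradient. The quadratic terms have total Hessian $O(1)$, because $S(H+1)\le1$.

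Thus $\nabla f(\cdot,x)$ is $O(1)$-Lipschitz, with $f(0,x)=0$ and $\norm{\nabla f(0,x)}=\kappa$. It follows that $h^{-1}\psi(\norm\theta^2/(h+2))f(\theta,x)$ has value, gradient and gradient Lipschitz constant $O(1)$. Let $\cR_\theta(x)$ be its convolution in $\theta$ with a smooth kernel, narrow enough that the gradient changes by at most $c\kappa/(2h)$. Then Assumption \ref{as-reward} holds with absolute constants. Moreover, $\Res(\theta)\le2\epsilon$ implies that $\theta\in\cC$ and
\begin{equation}\label{eq-kkt}
\nabla F(\theta)-r\ \text{ is normal to $\cC$ at $\theta$, for some $r$ with }\norm r\le c\kappa.
\end{equation}

In Steps 4 and 5 we show that \eqref{eq-kkt} implies
\begin{equation}\label{eq-mass}
\sum_{a\text{ a sound leaf}}y_a^2\ge\frac12.
\end{equation}
We call $y_a^2$ the \emph{mass} of $a$, and write $p_a:=\E p_a(x)$ and $\Psi_a:=\E\Psi_a(x)$. Note that $\norm{p_{\ch(a)}}\le y_a$.

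\medskip\noindent\textbf{Step 4: most sound nodes point to better children.}
Call $a$ \emph{typical} if $y_a>0$, $\norm{y_{\ch(a)}}\le4y_a$ and $\norm{r_a}\le4c\kappa y_a$. The other nodes have total mass at most $1/8$. We claim that every typical sound node $a$ that is not a leaf satisfies
\begin{equation}\label{eq-point}
\sum_{a'\in\ch(a):\ V(a')\ge V(a)+1/2}p_{a'}^2\ge0.12\,y_a^2.
\end{equation}

Put $Q_I(b):=\ip b{m(a)_I}/|I|$, acting on vectors by entrywise multiplication. The gradient of $F$ in $z_{a,I}$ is
\[
\sqrt{\omega_I}\,y_a\,(2Q_Iw_I+\kappa P_I+B_I).
\]
Here $B_I$ comes from the parent interval of $I$, or from the children of $a$ if $I=[k]$. In both cases $B_I\ge0$ and $\norm{B_I}\le4\kappa$. In particular, this gradient is nonnegative at every zero entry of $w_I$.

Apply \eqref{eq-kkt} with $y$ held fixed. There are multipliers $\lambda_I\ge0$, vanishing unless $\norm{w_I}=1$, such that
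\[
\varrho_I:=(2Q_I-\lambda_I)w_I+\kappa P_I+B_I\qquad\text{satisfies}\qquad\sum_I\omega_I\norm{\varrho_I}^2\le\frac{\norm{r_a}^2}{y_a^2}\le16c^2\kappa^2.
\]
The sign constraints need no multipliers here: at a zero entry, the gradient lies between $0$ and the corresponding entry of $r$. Call $I$ \emph{good} if $\norm{\varrho_I}\le\kappa/4$, and \emph{bad} otherwise. Then $\sum_{I\text{ bad}}\omega_I\le256c^2$, so $[k]$ is good.

Let $I$ be good. On $\{b:2Q_I(b)\ge\lambda_I\}$ we have $\varrho_I\ge\kappa P_I$. Hence
\begin{equation}\label{eq-PF}
\text{the restriction of $P_I$ to $\{2Q_I\ge\lambda_I\}$ has norm at most }1/4.
\end{equation}
At the zero pattern, $Q_I=0$ and $P_I\ge1$. So $\lambda_I>0$ and $\norm{w_I}=1$. Also $\norm{(2Q_I-\lambda_I)w_I}\le9\kappa$. By Chebyshev's inequality, $w_I$ has squared norm at least $3/4$ on $\{Q_I\ge q_I\}$, where $q_I:=\lambda_I/2-9\kappa$.

For bad $I$, put $q_I:=0$. For every $I$, the vector $w_I+\mathbf e$ then has squared norm at least $3/4$ on $\{Q_I\ge q_I\}$. If $I$ is good and $|I|>1$, it follows that $P_I$ has norm at least $3/4$ on $\{2Q_I\ge q_{I'}+q_{I''}\}$. By \eqref{eq-PF}, $\lambda_I>q_{I'}+q_{I''}$, so
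\[
q_I\ge\tfrac12(q_{I'}+q_{I''})-9\kappa.
\]
For a good singleton $I=\{l\}$, \eqref{eq-PF} gives $q_I\ge|m(a)_l|-9\kappa$. By induction, the Cauchy--Schwarz inequality and (F3),
\[
q_{[k]}\ge\frac1k\sum_{l\text{ in no bad }I}|m(a)_l|-9\kappa(h+1)\ge\frac{\norm{m(a)}_1}k-16cA\beta-9\kappa(h+1)\ge\frac{\beta}{2A}.
\]
The last step uses $\norm{u(a)}_1\ge k/A$, with $c$ small and $C_1$ large.

Consider a pattern $b$ with $Q_{[k]}(b)\ge q_{[k]}$. By (F3), $\ip b{u(a)}\in[k/(2A),Ak]$. With probability $1-o(1)$, the value $\ip b{x(a)}$ is within $\gamma/4$ of $\beta\ip b{u(a)}$, and then it rounds to one of at most two points of $\gamma\mathbb Z$. So there is a label $(b,s)$ with $|s-\beta\ip b{u(a)}|\le3\gamma/4$ whose child $a'$ has $p_{a'}\ge0.4\,z_{a,[k],b}$. Since $a$ is sound, $d(a')\le\gamma_{|a|+1}-\gamma/(2H)$. By (F2), $V(a')\ge|a|+3/2\ge V(a)+1/2$. Summing over these $b$ proves \eqref{eq-point}.

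\medskip\noindent\textbf{Step 5: stationary points lie on sound leaves.}
The normal vector in \eqref{eq-kkt} has the form $\lambda(y,0)+(\mathbf n_a)_a$. Here $\lambda\ge0$ vanishes unless $\norm y=1$, and $\mathbf n_a$ is normal to the cone $\cC_a$ at $\theta_a$. In particular, $\ip{\mathbf n_a}{\theta_a}=0$ and the $y_a$ entry of $\mathbf n_a$ is nonpositive.

Only the terms of $\Psi_a$ that are cubic in $z$ decrease with $y_a$, and so $\partial\Psi_a/\partial y_a\ge-\kappa(h+1)y_a\ge-Sy_a/4$. The $y_a$ entry of \eqref{eq-kkt} therefore gives
\[
(SV(a)-\lambda-S/4)\,y_a+\kappa p_a\le\norm{r_a}.
\]
Hence
\begin{equation}\label{eq-E}
\norm{p_E}\le c,\qquad\text{where }E:=\{a:SV(a)\ge\lambda+S/4\}.
\end{equation}
The root has $p=V=1$, so it is not in $E$. Thus $\lambda>3S/4$ and $\norm y=1$.

Next take the inner product of block $a$ of \eqref{eq-kkt} with $\theta_a$. By homogeneity,
\[
(SV(a)-\lambda)y_a^2+\kappa p_ay_a+\kappa\ip{p_{\ch(a)}}{y_{\ch(a)}}+2\Psi_a=\ip{r_a}{\theta_a}.
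\]
By (F3), $|\Psi_a|\le(h+1)(A\beta+4\kappa)y_a^2$. It follows that
\[
|SV(a)-\lambda|\,y_a\le\kappa p_a+\kappa\norm{y_{\ch(a)}}+2(h+1)(A\beta+4\kappa)y_a+\sqrt{h+2}\,\norm{r_a}.
\]
As a vector indexed by $a$, the right side has norm $O(Ah\beta)$, which is at most $S/16$ for large $C_2$. So the nodes with $|SV(a)-\lambda|\le S/4$ have mass at least $15/16$. They satisfy $V(a)>1/2$, and they are sound by (F1).

Suppose that \eqref{eq-mass} fails. Then those of these nodes that are typical and are not leaves have mass at least $15/16-1/8-1/2>1/4$. Their children counted in \eqref{eq-point} belong to $E$. Thus $\norm{p_E}^2\ge0.03$, which contradicts \eqref{eq-E} for small $c$. This proves \eqref{eq-mass}.

\medskip\noindent\textbf{Step 6: $N$ samples do not locate a sound leaf.}
Draw the $u(a)$ independently from $\mathcal N(0,I_k)$ conditioned on $\cK$. Then draw the samples $x_1,\dots,x_N$. Let $\cI(a)$ be the set of samples active at $a$, and put
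\[
\hat u(a):=\frac{\beta\sum_{i\in\cI(a)}x_i(a)}{1+\beta^2|\cI(a)|},\qquad\mathcal N_a:=\mathcal N\Big(\hat u(a),\frac{I_k}{1+\beta^2|\cI(a)|}\Big).
\]
Activity is a function of the data, so the likelihood factorizes over the nodes. The posterior of $u(a)$ is therefore $\mathcal N_a$ conditioned on $\cK$. Let $X_a$ be the matrix with rows $x_i(a)-\beta\hat u(a)$ for $i\in\cI(a)$. Call $a$ \emph{regular} if $\mathcal N_a(\cK)\ge1/2$ and $\norm{X_a}\le7\sqrt k$ in operator norm.

Fix all variables at the proper prefixes of $a$, which determine $\cI(a)$. Suppose for a moment that $u(a)$ is not conditioned on $\cK$. By Markov's inequality, the first requirement fails with probability at most $2e^{-10k}$. The matrix $X_a$ is the conditional expectation of the noise given the data, so its columns are i.i.d.\ centered Gaussian vectors with covariance at most the identity. A standard Gaussian $N\times k$ matrix has norm above $\sqrt N+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Since $N\le k$, the second requirement fails with probability at most $e^{-12k}$. Conditioning on $\cK$ at most doubles these probabilities. So $a$ is irregular with conditional probability at most $e^{-9k}$.

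By a union bound, except with probability $e^{2kH}2^He^{-9kH/2}=o(1)$, every leaf has more than $H/2$ regular proper prefixes. Fix data with this property, and fix a leaf. The sets $\cI(\cdot)$ decrease along its path. Hence some regular proper prefix $a$, followed on the path by the label $(b,s)$, loses at most $2N/H$ active samples at that step. We claim that
\begin{equation}\label{eq-gap}
|\beta\ip b{\hat u(a)}-s|>4\gamma.
\end{equation}
Suppose not. The rows of $X_a$ sum to $\hat u(a)/\beta$, so
\[
\sum_{i\in\cI(a)}\ip b{x_i(a)-\beta\hat u(a)}=\frac{\ip b{\hat u(a)}}\beta\ge\frac{s-4\gamma}{\beta^2}\ge\frac k{8A\beta}.
\]
Each sample that stays active contributes at most $7\gamma$ to this sum, for a total of at most $0.07k/(A\beta)$. For small $c$, the remaining samples contribute at most
\[
\sqrt{2N/H}\,\norm{X_a}\,\norm b\le7\sqrt{2c}\,k/\beta\le0.05k/(A\beta).
\]
Since $0.12<1/8$, this is a contradiction, and \eqref{eq-gap} follows.

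If the leaf is sound, then $|\beta\ip b{u(a)}-s|\le3\gamma$. By \eqref{eq-gap}, this requires $\beta|\ip b{u(a)-\hat u(a)}|>\gamma$. As $a$ is regular, the posterior probability of this event is at most $4\exp(-\gamma^2/(2\beta^2k))=o(1)$. The bound is uniform over the leaves.

We may assume that the learner's output $\hat\theta$ lies in $\cC$, since $\Res=\infty$ elsewhere. Given the data, $\hat\theta$ is independent of the hidden vectors. Its expected mass on sound leaves is therefore $o(1)$. By \eqref{eq-mass}, $\Pr(\Res(\hat\theta)\le2\epsilon)=o(1)$. Hence $\E[\Res(\hat\theta)^2]>\epsilon^2$ for some choice of the hidden vectors. \qed

\end{document}
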